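\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Decentralized Learning against a Universal Adversary:\\ Collapse at Equilibrium and Robustness by Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training against a universal perturbation, one vector added to every sample of every client, is a standard motivation for decentralized minimax optimization. We ask what this adversary changes in the learned model. We study Dec-FedTrack, a descent-ascent method with local updates and gradient tracking, on models whose first layer has a free bias. In the strongly concave regime the adversary changes nothing: the robust and clean objectives have the same stationary points and minimizers. This removes the condition number from the round complexity and from the leading term of the sample complexity, which is impossible for general minimax problems. Without concavity, the outcome depends on the ratio $\tau$ of the adversary's step size to the learner's. Below a threshold set by the spectral norm of the first layer, the algorithm converges as fast as plain minimization. Above it, we show that the small-step dynamics can gain robustness by \emph{diverging}. For least squares, from almost every initial point, the bias and the perturbation grow like $\sqrt t$, while the model obtained by folding one into the other converges to the exact robust optimum for a budget determined by $\tau$.
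\end{abstract}

\section{Introduction}
In decentralized learning, clients with different data train a common model by exchanging messages with their neighbors. Local updates reduce the number of messages, and gradient tracking prevents the clients from drifting apart. The K-GT algorithm~\cite{kgt} combines the two for minimization.

To make the model robust, one may add an adversary. Ghiasvand, Reisizadeh, Alizadeh and Pedarsani~\cite{source} extend K-GT to a minimax method, Dec-FedTrack. Their motivating adversary chooses a \emph{universal perturbation}~\cite{uap}. They prove convergence for nonconvex-strongly-concave (NC-SC) objectives, using $O(\kappa^3\epsilon^{-2})$ rounds where $\kappa$ is the condition number, and they compare the robustness of the two algorithms experimentally. This comparison raises a theoretical question: \emph{how does the model learned by Dec-FedTrack differ from the one learned by K-GT?}

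We start from an elementary identity. If the first layer maps an input $a$ to $Aa+c$, then
\[
A(a+y)+c=Aa+(c+Ay).
\]
The learner can therefore cancel any universal perturbation $y$ by moving its bias $c$. We show that this symmetry determines the equilibria of the game, the cost of finding them, and the behavior of trajectories that never reach one.

\medskip\noindent\textbf{Contributions.}
Let $\tau$ be the adversary's step size divided by the learner's.
\begin{itemize}
\item \emph{Collapse.} Every equilibrium is a shifted stationary point of the clean loss. When a quadratic penalty makes the problem NC-SC, the robust and clean objectives have the same stationary points, local minimizers and global minimizers (Theorem~\ref{t:collapse}).
\item \emph{Slow adversary.} If $\tau\|A\|^2$ stays below one on a sublevel set, Dec-FedTrack converges at the rate of K-GT without any concavity (Theorem~\ref{t:slow}). The NC-SC problem can be solved in $O(\epsilon^{-2})$ rounds with $O(\epsilon^{-4}+\kappa^2\epsilon^{-2})$ stochastic first-order oracle (SFO) calls (Corollary~\ref{c:kappa}).
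\item \emph{Fast adversary.} In the small-step limit, nondegenerate minimizers with $\tau\|A\|^2>1$ are almost never reached. The \emph{folded model}, whose bias is $c+Ay$, may converge even though $c$ and $y$ do not. We identify its possible limits for arbitrary smooth networks (Theorem~\ref{t:limits}). For convex single-output models it solves the clean problem under the constraint $\|A\|\le\tau^{-1/2}$, from an open set of initial points. For least squares it does so from almost every initial point, and the limit is exactly a robust optimum (Theorem~\ref{t:fast}).
\end{itemize}

\section{Related Work}
\subsection{Universal Adversarial Training}
Defenses against universal perturbations were formulated as games in~\cite{perolat,mummadi,shafahi}. Shafahi et al.~\cite{shafahi} maintain a single perturbation, as Dec-FedTrack does. They report that plain gradient updates of the perturbation give a weaker defense than large sign updates. The problem has since become a benchmark for federated minimax methods~\cite{deng,sharma,source}; the form with a quadratic penalty appears in~\cite{deng}. We know of no earlier description of its equilibria or its divergent trajectories.

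\subsection{Complexity of Minimax Optimization}
Decentralized NC-SC methods with local updates and tracking are analyzed in~\cite{source,li}, and variance reduction is used in~\cite{dream}. Even on one machine, general NC-SC problems need order $\sqrt\kappa\,\epsilon^{-2}$ exact gradients in the linear-span model~\cite{zhang21}. The stochastic rate $\kappa\epsilon^{-4}$ of SAPD+~\cite{sapd} was recently shown to be optimal for zero-respecting methods~\cite{zwy,zhou}. Our bounds go below these because they use the structure of the adversary. Table~\ref{tab} gives a comparison.

\begin{table}[t]
\centering\small
\caption{Dependence on $\kappa$ and $\epsilon$. DREAM assumes mean-square smoothness, SAPD+ uses Moreau-envelope stationarity, and the last row uses the measure \eqref{e:M}. The last two rows require Assumption~\ref{a:abs}.}\label{tab}
\begin{tabular}{lccl}
\toprule
Result & SFO & Rounds & Objective\\
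\midrule
Dec-FedTrack~\cite{source} & $O(\kappa^5\epsilon^{-4})$ & $O(\kappa^3\epsilon^{-2})$ & NC-SC\\
DREAM~\cite{dream} & $O(\kappa^3\epsilon^{-3})$ & $O(\kappa^2\epsilon^{-2})$ & NC-SC\\
SAPD+~\cite{sapd}, lower bounds~\cite{zwy,zhou} & $\Theta(\kappa\epsilon^{-4})$ & one machine & NC-SC\\
Corollary~\ref{c:kappa} & $O(\epsilon^{-4}+\kappa^2\epsilon^{-2})$ & $O(\epsilon^{-2})$ & universal, NC-SC\\
Theorem~\ref{t:slow} & $O(\epsilon^{-4})$ & $O(\epsilon^{-2})$ & universal, nonconcave\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Stability and Implicit Bias}
The stable points of descent-ascent are known to depend on the step-size ratio~\cite{jin,fiez}. Robust least squares is classically related to ridge regression~\cite{elghaoui}, and per-sample adversarial training to operator-norm regularization~\cite{roth}. In those works the regularization comes from a prescribed budget. In Theorem~\ref{t:fast} there is no budget, and it comes from the step sizes. Divergence also produces the max-margin bias of gradient descent~\cite{soudry}, by a different mechanism.

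Several of our tools have precedents. For a frozen first layer $A=I$, Theorem~\ref{t:collapse}(b) reduces to the familiar fact that Moreau-type envelopes preserve critical points (see~\cite{rw}); a related transfer of stationarity is used in~\cite{zwy}. Lemma~\ref{l:drift} follows the decomposition of~\cite{kgt,source}, closed by a small-gain argument as in~\cite{nedic}. Identity \eqref{e:balance} is an analogue of the balancedness laws of gradient flow~\cite{du}, and our null-set argument is that of~\cite{lee}.

\section{Problem Setup}
A network of $n$ clients considers
\begin{equation}\label{e:game}
\min_x\max_{y\in\R^q} f(x,y)=\frac1n\sum_{i=1}^n f_i(x,y).
\end{equation}

\subsection{Motivating example: A bias that absorbs the adversary}
Write $x=(A,c,\theta)$. The first-layer matrix $A$ lies in a linear subspace $\mathcal A\subseteq\R^{m\times q}$, the bias $c\in\R^m$ is unrestricted, and $\theta$ contains the other parameters. We call the layer \emph{dense} if $\mathcal A=\R^{m\times q}$. Define the folded model
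\[
x\oplus y=(A,\;c+Ay,\;\theta).
\]
If $L_i$ is the clean loss of client $i$, its loss on inputs perturbed by $y$ is $L_i(x\oplus y)$.

\begin{Assumption}\label{a:abs}
$f_i(x,y)=L_i(x\oplus y)-r(y)$, where each $L_i$ is $C^2$, and $r$ is proper, closed, convex and minimized at $0$.
\end{Assumption}
We write $L=\frac1n\sum_iL_i$. Weight decay on $A$ and $\theta$ may be included in $L_i$. The function $r$ can be the indicator of a ball, a penalty $\frac\lambda2\|y\|^2$, or zero. It is taken to be $C^1$ whenever the algorithm is run.

Put $g=\nabla_cL$ and $G=\nabla_AL$, evaluated at $z=x\oplus y$ unless another argument is shown. With $\Pi_{\mathcal A}$ the orthogonal projection onto $\mathcal A$, the chain rule gives
\begin{equation}\label{e:chain}
\nabla_xf=\big(G+\Pi_{\mathcal A}(gy^\top),\;g,\;\nabla_\theta L\big),\qquad \nabla_yf=A^\top g-\nabla r(y).
\end{equation}

\subsection{Convergence measure}
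An \emph{equilibrium} is a pair $(x,y)$ with $\nabla_xf=0$ and $A^\top g\in\partial r(y)$. For smooth $r$ we use
\begin{equation}\label{e:M}
M(x,y)=\|\nabla_xf(x,y)\|^2+\tau\|\nabla r(y)\|^2.
\end{equation}
By \eqref{e:chain}, $\|\nabla L(x\oplus y)\|\le(1+\|y\|)\sqrt M$, and $\tau\|\nabla_yf\|^2\le2M$ when $\tau\|A\|^2\le1$. In the NC-SC case we also use the criterion of~\cite{source}, the gradient norm of $\Phi(x)=\max_yf(x,y)$. In that case the maximizer $y^*(x)$ is unique and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ by Danskin's theorem.

\subsection{Notation}
The norm $\|A\|$ is the spectral norm, and parameter vectors carry the Euclidean norm. A bar denotes the average over clients. For a matrix $X$ with one column per client, $\|X\|_n=\|X\|_F/\sqrt n$, and $J=\frac1n\mathbf 1\mathbf 1^\top$.

\section{Algorithm}
Set $y=\sqrt\tau\,\tilde y$ and $v=(x,\tilde y)$, and define $\phi_i(v)=(\nabla_xf_i,-\sqrt\tau\,\nabla_yf_i)$. For $V=[v_1,\dots,v_n]$, let $\widehat\phi(V)$ have as its $i$th column a fresh stochastic estimate of $\phi_i(v_i)$. The loop of Algorithm~\ref{alg} is that of Dec-FedTrack, with $\eta_c=h/K$, $\eta_d=\tau h/K$ and $\eta_s=\eta_r=1$ in the notation of~\cite{source}. For $\tau=0$ we have $y=0$ and recover K-GT. We return folded models, which costs one matrix-vector product each.

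\begin{algorithm}[h]
\caption{Dec-FedTrack with folded output}\label{alg}
\textbf{Initialize:} $V^{(0)}=v^{(0)}\mathbf 1^\top$ and $D^{(0)}=-\widehat\Psi(I-J)$, where $\widehat\Psi$ averages $K$ samples of $\widehat\phi(V^{(0)})$.
\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\For{$k=0,\dots,K-1$}
\State $V^{(t)+k+1}=V^{(t)+k}-\frac hK\big(\widehat\phi(V^{(t)+k})+D^{(t)}\big)$
\EndFor
\State $Z^{(t)}=(V^{(t)}-V^{(t)+K})/h$
\State $D^{(t+1)}=D^{(t)}+Z^{(t)}(W-I)$, \quad $V^{(t+1)}=V^{(t)+K}W$
\EndFor
\State \Return the models $\bar x^{(t)}\oplus\bar y^{(t)}$
\end{algorithmic}
\end{algorithm}

Because of the product $Ay$, the functions $f_i$ are rarely smooth on the whole space. We therefore allow a safeguard: gradients are evaluated at the projection of $(x,y)$ onto a closed convex set $\cU=\mathcal X\times\mathcal Y$. The iterates themselves are not projected, and $\cU$ may be the whole space.

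\section{Convergence Analysis}
Assumption~\ref{a:abs} holds throughout. The other assumptions are used only where stated.

\begin{Assumption}\label{a:W}
The mixing matrix $W$ is doubly stochastic and supported on the communication graph. For some $p\in(0,1]$ and all $X$, $\|X(W-J)\|_F^2\le(1-p)\|X(I-J)\|_F^2$.
\end{Assumption}

\begin{Assumption}\label{a:smooth}
Each $f_i$ and the function $\cH(x,y)=L(x\oplus y)+r(y)$ have $\ell$-Lipschitz gradients on $\cU$. The stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$ on $\cU$.
\end{Assumption}

\begin{Assumption}\label{a:level}
Let $\cH_0$ be the initial value of $\cH$. For some finite $\Delta\ge\cH_0-\inf\cH$, the set $\cS=\{\cH\le\cH_0+\Delta\}$ lies in $\cU$, and $\|A\|\le B$ on $\cS$.
\end{Assumption}

We assume no bound on data heterogeneity. Section~\ref{s:nn} verifies Assumptions~\ref{a:smooth} and~\ref{a:level} for a class of neural networks. Our first result describes the equilibria.

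\begin{Theorem}[Collapse]\label{t:collapse}
\emph{(a)} A pair $(x,y)$ is an equilibrium if and only if $\nabla L(x\oplus y)=0$ and $y$ minimizes $r$.

\emph{(b)} Let $r=\frac\lambda2\|y\|^2$ with $\lambda>0$. Suppose $f(x,\cdot)$ is $\mu$-strongly concave for all $x$ in an open set $\Omega$ that is invariant under changes of $c$. Then on $\Omega$ the functions $\Phi$ and $L$ have the same stationary points, local minimizers, global minimizers and infimum. At every stationary point, $y^*(x)=0$ and $\Phi(x)=L(x)$.
\end{Theorem}

The NC-SC analysis of~\cite{source} takes $\tau$ of order $\kappa^2$. The next result takes $\tau$ small instead, and needs no concavity.

\begin{Theorem}[Slow adversary]\label{t:slow}
Suppose Assumptions~\ref{a:W}--\ref{a:level} hold, $0\le\tau\le1$, $\alpha:=1-\tau B^2>0$ and $0<\epsilon^2\le\ell\Delta$. There is an absolute constant $\eta_0>0$ with the following property. For any $K\ge1$, take
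\[
h=\frac{\eta_0\alpha}{\ell}\min\Big\{p^2,\ \frac{p^2\sqrt K\epsilon}{\sigma},\ \frac{nK\epsilon^2}{\sigma^2}\Big\},
\]
\[
T=\Big\lceil\frac{6\Delta}{h\alpha\epsilon^2}\Big\rceil
=O\Big(\frac{\ell\Delta}{\alpha^2}\Big[\frac1{p^2\epsilon^2}+\frac{\sigma}{p^2\sqrt K\epsilon^3}+\frac{\sigma^2}{nK\epsilon^4}\Big]\Big).
\]
Then, with probability at least $0.9$, all averaged iterates lie in $\cS$ and $\frac1T\sum_{t<T}M(\bar x^{(t)},\bar y^{(t)})\le\epsilon^2$. For $\tau>1$ the same holds with $\ell,\sigma^2$ replaced by $\tau\ell,\tau\sigma^2$.
\end{Theorem}

\begin{Corollary}\label{c:kappa}
Suppose Assumptions~\ref{a:W}--\ref{a:level} hold with $y^{(0)}=0$, and the hypotheses of Theorem~\ref{t:collapse}(b) hold with $\Omega\supseteq\mathcal X$. Let $\mathcal X$ be invariant under changes of $c$, and let $\mathcal Y$ contain the ball of radius $2$ about $0$. Put $\kappa=\ell/\mu$ and let $\epsilon\le\min\{\sqrt{\ell\Delta},\ell,\lambda/(2B)\}$. Then a point with $\|\nabla\Phi\|\le3\epsilon$ can be found with probability at least $3/4$ using
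\begin{itemize}
\item a run of Algorithm~\ref{alg} with $\tau=0$, whose length is bounded as in Theorem~\ref{t:slow} with $\alpha=1$;
\item two further network averages and $\lceil20(1+\kappa B)^2\sigma^2/(n\epsilon^2)\rceil$ further samples per client.
\end{itemize}
\end{Corollary}

\begin{Remark}
The choice $K=\max\{1,\lceil\sigma^2/\epsilon^2\rceil\}$ gives $T=O(\ell\Delta/(p^2\epsilon^2))$ and the entries of Table~\ref{tab}. For fixed $K$, the leading sample cost per client is $O(\ell\Delta\sigma^2/(n\epsilon^4))$. The order $\epsilon^{-4}$ is optimal, since the case $\mathcal A=\{0\}$ contains smooth nonconvex minimization~\cite{arjevani}.
\end{Remark}

We turn to larger $\tau$. From here on the layer is dense, $\tau>0$ and $r=0$, so the adversary has neither a budget nor a penalty. We study the flow
\begin{equation}\label{e:flow}
\dot A=-G-gy^\top,\qquad \dot c=-g,\qquad \dot\theta=-\nabla_\theta L,\qquad \dot y=\tau A^\top g,
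\end{equation}
and write $z(t)=x(t)\oplus y(t)$. This is the small-step limit of the algorithm, for every network and every number of local updates.

\begin{Proposition}\label{p:flow}
Suppose Assumption~\ref{a:W} holds, and the stochastic gradients are independent and unbiased with variance bounded on compact sets. Fix $K$, and suppose the solution of \eqref{e:flow} exists on $[0,s]$. Run Algorithm~\ref{alg} from the same initial point without the safeguard. Then $\max_{t\le s/h}\|(\bar x^{(t)},\bar y^{(t)})-(x(th),y(th))\|\to0$ in probability as $h\to0$.
\end{Proposition}

\begin{Theorem}[Limits for arbitrary networks]\label{t:limits}
\emph{(a)} The initial points from which $(x(t),y(t))$ converges to a pair with $\nabla^2L(x\oplus y)\succ0$ and $\tau\|A\|^2>1$ form a Lebesgue null set.

\emph{(b)} Suppose only that $z(t)$ converges. Then $y(t)/\sqrt t$ converges to a vector $\zeta$, and at the limit of $z(t)$,
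\begin{equation}\label{e:kkt}
\nabla_cL=0,\qquad\nabla_\theta L=0,\qquad \nabla_AL+\tfrac12A\zeta\zeta^\top=0,\qquad(\tau A^\top A-I)\zeta=0.
\end{equation}
\end{Theorem}

\begin{Remark}
Equations \eqref{e:kkt} are the stationarity and complementary slackness conditions for minimizing $L$ subject to $A^\top A\preceq I/\tau$, with multiplier $\frac14\zeta\zeta^\top$. Either the limit is a clean stationary point, or the perturbation diverges and the first layer has a singular value equal to $\tau^{-1/2}$.
\end{Remark}

The last theorem shows that the second alternative occurs, and that for least squares it is the typical outcome above the threshold.

\begin{Theorem}[Robustness by divergence]\label{t:fast}
Consider a single-output linear model, with $A=w^\top$ and no $\theta$. Suppose $\nabla^2L\succ0$ everywhere and $L$ has a minimizer $z^*=(w^*,u^*)$. Put
\[
R=\tau^{-1/2},\qquad z^\circ=(w^\circ,u^\circ)=\arg\min\{L(w,u):\|w\|\le R\}.
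\]

\emph{(a)} If $\|w^*\|>R$, then $z(t)\to z^\circ$ from a nonempty open set of initial points, given in \eqref{e:open}. On every trajectory with this limit, $\|y(t)\|^2/t\to2\rho$ and $c(t)^2/t\to2\rho R^2$, where $\rho>0$ is defined by $\nabla_wL(z^\circ)=-\rho w^\circ$.

\emph{(b)} Let $L(w,c)=\frac12\E(w^\top a+c-b)^2$, where the pooled inputs have covariance $\Sigma\succ0$. If $\|w^*\|<R$, then $z(t)\to z^*$ from every initial point. If $\|w^*\|>R$, then from almost every initial point
\[
z(t)\ \longrightarrow\ z^\circ=\arg\min_x\max_{\|y\|\le\delta}L(x\oplus y),
\]
where $\delta>0$ is the unique solution of $\|(\Sigma+\delta^2I)^{-1}\Sigma w^*\|=\tau^{-1/2}$.
\end{Theorem}

\begin{Remark}
As $\tau$ increases from $\|w^*\|^{-2}$ to infinity, $\delta$ takes every positive value once. Proposition~\ref{p:flow} transfers the result to the algorithm. For almost every start and every $\epsilon>0$ there is an $s$ such that the folded output after $\lfloor s/h\rfloor$ rounds is within $\epsilon$ of the robust optimum, with probability tending to one as $h\to0$. We make no claim for a fixed $h$ over an infinite horizon, since the curvature of $f$ grows with $\|y\|$.
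\end{Remark}

\subsection{Proof Sketch}
By \eqref{e:chain}, the loss acts on the adversary only through $A^\top g$, and $g$ is one block of the learner's gradient. So the force on the adversary vanishes when the learner stops, which gives Theorem~\ref{t:collapse}. For Theorem~\ref{t:slow} we use $\cH$, the objective with the sign of the penalty reversed. Along the descent-ascent direction its derivative is
\[
-\|\nabla_xf\|^2+\tau\|A^\top g\|^2-\tau\|\nabla r\|^2\le-\alpha M.
\]

Theorem~\ref{t:fast} rests on two other quantities. The first is $Q=\|y\|^2/\tau-c^2$. For least squares it is nondecreasing, and almost every trajectory above the threshold has $Q\to\infty$. The second is $f+\dot f/\beta$, where $\beta$ is a convexity modulus of $L$. Once $y$ is large, this quantity increases whenever the loss is below $L(z^\circ)$, up to vanishing errors. Thus the loss is asymptotically at least $L(z^\circ)$. We then show that $|c|=R\|y\|+O(1)$, and convexity gives the reverse bound. Full proofs are in the appendix.

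\section{Examples}
The examples are analytic; we report no numerical experiments.

\subsection{Robust Linear and Logistic Regression}
For centered least squares, the robust risk with a Euclidean budget $\delta$ is, up to an additive constant,
\begin{equation}\label{e:risk}
\max_{\|y\|\le\delta}L(x\oplus y)=\tfrac12(w-w^*)^\top\Sigma(w-w^*)+\tfrac12\big(|c|+\delta\|w\|\big)^2.
\end{equation}
Its minimizer has $c=0$ and $w=(\Sigma+\delta^2I)^{-1}\Sigma w^*$.

Suppose the budget is imposed during training. By Theorem~\ref{t:collapse}(a), every equilibrium has $w=w^*$ and $c=-y^\top w^*$. Its value in \eqref{e:risk} is between one and four times that of the clean model. So no equilibrium improves on clean training, whereas the divergent dynamics of Theorem~\ref{t:fast}(b) reach the optimum.

Theorem~\ref{t:fast}(a) covers logistic regression with weight decay on $w$, provided both labels occur. There the limit is the norm-constrained solution, which need not be a robust optimum.

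\subsection{Robust Neural Network Training}\label{s:nn}
Take finite datasets, a first layer with $\tanh$ activation, $C^2$ later layers and a nonnegative $C^2$ loss. Add weight decay on $(A,\theta)$ and let $r=\frac\lambda2\|y\|^2$ with $\lambda>0$. Then $\cS$ is bounded in $(A,\theta,y)$. Choose $\cU$ to restrict only these variables, each to a ball. Since $\tanh$ and its derivatives are bounded, Assumptions~\ref{a:smooth} and~\ref{a:level} hold. The Hessian of $L(x\oplus y)$ in $y$ is bounded uniformly in $c$ and $y$ when $(A,\theta)$ is bounded, so Theorem~\ref{t:collapse}(b) applies for large $\lambda$.

Assumption~\ref{a:abs} also holds for convolutions with untied biases, and for patch embeddings followed by learned additive position embeddings. It fails in general for a convolution with one bias per channel. Our results therefore do not contradict the gains reported for convolutional networks in~\cite{source,shafahi}.

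\section{Conclusion}
When the first-layer bias can absorb a universal perturbation, the equilibria of adversarial training are those of clean training, and they can be found at essentially the same cost. A fast adversary nevertheless has an effect. It repels minimizers with a large first layer, and its divergence can enforce a norm constraint on the folded model. For least squares this yields an exactly optimal robust model.

We have not determined the global dynamics for wider layers. The multiplier in \eqref{e:kkt} has rank one, so a single perturbation cannot always enforce the full spectral constraint. For example, if $L=\frac12\|A-A^*\|_F^2+\frac12\|c\|^2$, then $A-A^*$ has rank at most one at every limit, and $\|A\|$ is at least the second singular value of $A^*$. Whether several perturbations remove this obstruction is open.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{t:collapse}}
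(a) By \eqref{e:chain}, $\nabla_xf=0$ is equivalent to $\nabla L(x\oplus y)=0$. In that case $g=0$, and the condition on $y$ becomes $0\in\partial r(y)$.

(b) For $z\in\Omega$ put $y_z=A^\top g(z)/\lambda$ and $S(z)=z\oplus(-y_z)\in\Omega$. Since $S(z)\oplus y_z=z$, we have $\nabla_yf(S(z),y_z)=0$, and concavity gives $y^*(S(z))=y_z$. Hence
\begin{equation}\label{e:sandwich}
\Phi(S(z))=L(z)-\tfrac\lambda2\|y_z\|^2\le L(z)=f(z,0)\le\Phi(z),
\end{equation}
and the infima agree.

If $\nabla L(x)=0$, then $S(x)=x$ and $y^*(x)=0$, so $\nabla\Phi(x)=0$. If $\nabla\Phi(x)=0$, then $(x,y^*(x))$ is an equilibrium, and (a) gives $y^*(x)=0$ and $\nabla L(x)=0$. At such points $\Phi(x)=L(x)$.

A local minimizer $x$ of either function is stationary. If it minimizes $L$ locally, then $\Phi(z)\ge L(z)\ge L(x)=\Phi(x)$ near $x$. If it minimizes $\Phi$ locally, then \eqref{e:sandwich} and continuity of $S$ give $L(z)\ge\Phi(S(z))\ge\Phi(x)=L(x)$ near $x$. For global minimizers the same inequalities hold on all of $\Omega$. \done

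\subsection{Analysis of the Decentralized Iterates}
With the safeguard, each $\phi_i$ is globally Lipschitz with constant $\max\{1,\tau\}\ell$, and its estimate has variance at most $\max\{1,\tau\}\sigma^2$. The first constant also bounds the smoothness of $\cH$ on $\cU$ as a function of $v$. In this subsection we denote these constants by $\ell$ and $\sigma^2$.

Put $\phi=\frac1n\sum_i\phi_i$, $\psi_t=\phi(\bar v^{(t)})$ and $\Psi_t=[\phi_1(\bar v^{(t)}),\dots,\phi_n(\bar v^{(t)})]$. The error of the correction is $\Gamma_t=D^{(t)}+\Psi_t(I-J)$. Let $N_{t,k}$ be $1/K$ times the sum of the noise matrices in the first $k$ local steps of round $t$. Define
\begin{align*}
\xi_t&=\|V^{(t)}(I-J)\|_n,&\gamma_t&=\|\Gamma_t\|_n,\\
e_t&=\max_{0\le k\le K}\|V^{(t)+k}-\bar v^{(t)}\mathbf 1^\top\|_n,&\nu_t&=\max_{0\le k\le K}\|N_{t,k}\|_n.
\end{align*}
The initialization gives $\xi_0=0$ and $\E\gamma_0^2\le\sigma^2/K$. Doob's inequality gives $\E\nu_t^2\le4\sigma^2/K$. Since $D^{(t)}J=0$ for all $t$,
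\begin{equation}\label{e:avg}
\bar v^{(t+1)}=\bar v^{(t)}-h(\psi_t+b_t+\omega_t),\qquad\|b_t\|\le\ell e_t.
\end{equation}
Here $\omega_t$ is the column average of $N_{t,K}$. Given the history before round $t$, it has mean zero and second moment at most $\sigma^2/(nK)$.

\begin{lemma}\label{l:drift}
If $h\ell\le p^2/42$, then on every sample path and for every $T\ge1$,
\[
\sum_{t<T}e_t^2\le8h^2\sum_{t<T}\|\psi_t\|^2+\frac{3600h^2}{p^4}\Big(\gamma_0^2+\sum_{t<T}\nu_t^2\Big).
\]
\end{lemma}
\textit{Proof.} Summing the local updates gives
\[
V^{(t)+k}=V^{(t)}-h\big[\tfrac kK(\psi_t\mathbf 1^\top+\Gamma_t)+E_{t,k}+N_{t,k}\big],\qquad\|E_{t,k}\|_n\le\ell e_t,
\]
where $E_{t,k}$ collects the differences between the fields at the local iterates and $\Psi_t$. Consequently,
\[
\Gamma_{t+1}=\Gamma_tW+(E_{t,K}+N_{t,K})(W-I)+(\Psi_{t+1}-\Psi_t)(I-J).
\]
Use $\Gamma_tJ=0$, $\sqrt{1-p}\le1-p/2$, $\|W-I\|\le2$ and $\|\bar v^{(t+1)}-\bar v^{(t)}\|\le e_t$. With $s_t=\gamma_t+\ell e_t+\nu_t$, we obtain
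\[
e_t\le\xi_t+h\|\psi_t\|+hs_t,\qquad
\xi_{t+1}\le(1-\tfrac p2)\xi_t+hs_t,\qquad
\gamma_{t+1}\le(1-\tfrac p2)\gamma_t+3\ell e_t+2\nu_t.
\]
Write $|\cdot|_2$ for the Euclidean norm of a sequence indexed by $t<T$. Unrolling the last two recursions and applying Young's convolution inequality gives
\[
|\xi|_2\le\frac{2h}p|s|_2,\qquad |s|_2\le\frac1p\big(2\gamma_0+7\ell|e|_2+5|\nu|_2\big).
\]
Thus $|e|_2\le h|\psi|_2+3hp^{-2}(2\gamma_0+7\ell|e|_2+5|\nu|_2)$. The coefficient of $|e|_2$ on the right is at most $1/2$, so $|e|_2\le2h|\psi|_2+30hp^{-2}(\gamma_0+|\nu|_2)$. Squaring proves the claim. \done

\noindent\textit{Proof of Theorem~\ref{t:slow}.}
Regard $\cH$ as a function of $v$. On $\cS$, \eqref{e:chain} gives
\[
\nabla\cH=\big(\nabla_xf,\sqrt\tau(\nabla r+A^\top g)\big),\qquad\phi=\big(\nabla_xf,\sqrt\tau(\nabla r-A^\top g)\big).
\]
Since $\tau\|A^\top g\|^2\le\tau B^2\|\nabla_xf\|^2$, it follows that
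\begin{equation}\label{e:angle}
\langle\nabla\cH,\phi\rangle\ge\alpha M,\qquad\|\nabla\cH\|^2\le3M,\qquad\|\phi\|^2\le3M\qquad\text{on }\cS.
\end{equation}
Let $T'$ be the minimum of $T$ and the first index at which the averaged iterate is outside $\cS$. For $t<T'$ put $M_t=M(\bar x^{(t)},\bar y^{(t)})$, $d_t=\bar v^{(t+1)}-\bar v^{(t)}$ and
\[
\Lambda_t=\langle\nabla\cH(\bar v^{(t)}),d_t\rangle+\tfrac\ell2\|d_t\|^2.
\]
Take $\eta_0\le1/42$, so that $h\ell\le\alpha p^2/42$. Combining \eqref{e:avg}, \eqref{e:angle} and $\sqrt{3M_t}\,\ell e_t\le\frac\alpha4M_t+\frac3\alpha\ell^2e_t^2$ yields
\[
\Lambda_t\le-\frac{5h\alpha}8M_t+\frac{4h\ell^2}\alpha e_t^2+\frac32\ell h^2\|\omega_t\|^2-h\langle\nabla\cH(\bar v^{(t)}),\omega_t\rangle.
\]
Sum this bound and apply Lemma~\ref{l:drift}, noting that $96h^3\ell^2/\alpha\le h\alpha/8$. For every $t\le T'$,
\begin{equation}\label{e:sum}
\sum_{j<t}\Lambda_j\le-\frac{h\alpha}2\sum_{j<t}M_j+\mathcal N+\mathcal Z_t,
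\end{equation}
where
\[
\mathcal N=\frac{14400h^3\ell^2}{\alpha p^4}\Big(\gamma_0^2+\sum_{j<T}\nu_j^2\Big)+\frac32\ell h^2\sum_{j<T}\|\omega_j\|^2,\qquad
\mathcal Z_t=-h\!\!\sum_{j<\min\{t,T'\}}\!\!\langle\nabla\cH(\bar v^{(j)}),\omega_j\rangle.
\]

We bound the two random terms. Since $hT\alpha\epsilon^2\le7\Delta$, the choice of $h$ gives
\[
\E\mathcal N=O\Big(hT\Big[\frac{h^2\ell^2\sigma^2}{\alpha p^4K}+\frac{h\ell\sigma^2}{nK}\Big]\Big)=O(\eta_0\Delta).
\]
The martingale $\mathcal Z_t$ has predictable quadratic variation $\langle\mathcal Z\rangle_t\le\frac{3h^2\sigma^2}{nK}\sum_{j<t}M_j$ for $t\le T'$. The Dubins--Savage inequality~\cite{ds} states that, for $a,b>0$,
\[
\Pr\big(\exists t:\ \mathcal Z_t\ge a+b\langle\mathcal Z\rangle_t\big)\le\frac1{1+ab}.
\]
Take $a=\Delta/4$ and $b=\alpha nK/(12h\sigma^2)$, so that $ab\ge1/(48\eta_0)$. (If $\sigma=0$, both random terms vanish.) Apply Markov's inequality to get $\mathcal N\le\Delta/4$. For a small absolute $\eta_0$, \eqref{e:sum} then gives, with probability at least $0.9$,
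\begin{equation}\label{e:good}
\sum_{j<t}\Lambda_j\le\frac\Delta2-\frac{h\alpha}4\sum_{j<t}M_j\qquad\text{for all }t\le T'.
\end{equation}

On this event we show by induction that $\bar v^{(t)}\in\cS$ and $\cH(\bar v^{(t)})\le\cH_0+\sum_{j<t}\Lambda_j$. Suppose this holds up to some $t<T$, so that $t+1\le T'$. As long as the segment $\bar v^{(t)}+sd_t$, $0\le s\le1$, has stayed in $\cS$, smoothness and \eqref{e:good} give
\[
\cH(\bar v^{(t)}+sd_t)\le\cH_0+\sum_{j<t}\Lambda_j+s\Lambda_t\le\cH_0+\Delta/2.
\]
By continuity the segment cannot leave $\cS$, which completes the induction. Finally, $\cH(\bar v^{(T)})\ge\cH_0-\Delta$ and \eqref{e:good} imply $\sum_{t<T}M_t\le6\Delta/(h\alpha)\le T\epsilon^2$. \done

\noindent\textit{Proof of Corollary~\ref{c:kappa}.}
Apply Theorem~\ref{t:slow} with $\tau=0$ and accuracy $\epsilon/4$. Compute $z=\bar x^{(t)}$ for a uniformly random $t<T$. Except with probability $0.1+1/16$, we have $z\in\mathcal X$, $\|A\|\le B$ and $\|\nabla L(z)\|\le\epsilon$. Average the additional samples at $(z,0)$ to estimate $g=\nabla_cL(z)$. Except with probability $1/20$, the estimate satisfies $\|\hat g-g\|\le\epsilon/(1+\kappa B)$. These failure probabilities sum to less than $1/4$.

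Set $\hat y=A^\top\hat g/\lambda$ and return $\hat x=z\oplus(-\hat y)\in\mathcal X$. Then $\|\hat y\|\le2B\epsilon/\lambda\le1$ and $\nabla_yf(\hat x,\hat y)=A^\top(g-\hat g)$. Strong concavity gives
\[
\|y^*(\hat x)-\hat y\|\le B\|g-\hat g\|/\mu\le\epsilon/\ell\le1.
\]
Both $\hat y$ and $y^*(\hat x)$ therefore lie in $\mathcal Y$. By smoothness and \eqref{e:chain},
\[
\|\nabla\Phi(\hat x)\|\le\|\nabla_xf(\hat x,\hat y)\|+\epsilon\le(1+\|\hat y\|)\|\nabla L(z)\|+\epsilon\le3\epsilon.
\]
\done

\noindent\textit{Proof of Proposition~\ref{p:flow}.}
Let $\cU$ be a product of closed balls containing a neighborhood of the trajectory on $[0,s]$, and first run the algorithm with this safeguard. Then $\phi$ is bounded and Lipschitz, and the trajectory solves $\dot v=-\phi(v)$. For $T=\lfloor s/h\rfloor$, Lemma~\ref{l:drift} gives $\E\sum_{t<T}e_t^2=O(h)$. Hence $\E[h\sum_{t<T}\|b_t\|]=O(h)$ by Cauchy--Schwarz. Doob's inequality gives $\E\max_{t\le T}\|h\sum_{j<t}\omega_j\|^2=O(h)$.

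So \eqref{e:avg} is Euler's method with an accumulated error that tends to zero in probability, and Gronwall's inequality gives the stated convergence. Every local iterate of round $t$ is within $\sqrt n\,e_t$ of $\bar v^{(t)}$. With probability tending to one the safeguard is therefore never used, and the runs with and without it coincide. \done

\subsection{Proof of Theorem~\ref{t:limits}}
(a) The limit of a trajectory is an equilibrium, so $\nabla L(x\oplus y)=0$ there. Let $H=\nabla^2L(x\oplus y)\succ0$, let $D=[D_x\ D_y]$ be the Jacobian of $(x,y)\mapsto x\oplus y$, and put $I_\tau=\operatorname{diag}(I,-\tau I)$. The linearization of \eqref{e:flow} is $-I_\tau D^\top HD$. Its nonzero eigenvalues are those of the symmetric matrix $-H^{1/2}DI_\tau D^\top H^{1/2}$.

Choose $k\in\R^m$ with $\tau\|A^\top k\|^2>\|k\|^2$, and let $\pi=(-ky^\top,k,0)$. As in \eqref{e:chain}, $D_x^\top\pi=(0,k,0)$ and $D_y^\top\pi=A^\top k$. Thus $\pi^\top DI_\tau D^\top\pi<0$, and the linearization has a positive eigenvalue.

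We use the center-stable manifold theorem~\cite[Theorem III.7]{shub}, applied to the time-one map. It gives a neighborhood of the equilibrium such that all points whose forward orbits stay in it lie in a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover the equilibria in question. A trajectory converging to one of them lies in one of the discs at some integer time. Each flow map is a $C^1$ diffeomorphism from its open domain onto its image, so the corresponding initial points lie in a countable union of null sets.

(b) Denote limits by the subscript $\infty$. Since $\theta$ is bounded and $\dot\theta$ converges, $\nabla_\theta L(z_\infty)=0$. Equation \eqref{e:flow} gives
\begin{equation}\label{e:balance}
\ddt\big(yy^\top/\tau+A^\top A\big)=-(A^\top G+G^\top A).
\end{equation}
Hence $yy^\top/t$ converges. The limit is positive semidefinite of rank at most one, so it has the form
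\begin{equation}\label{e:zeta}
\zeta\zeta^\top=-\tau(A_\infty^\top G_\infty+G_\infty^\top A_\infty).
\end{equation}
By continuity of $y$, we can choose the sign of $\zeta$ so that $y/\sqrt t\to\zeta$. Since $c+Ay$ is bounded, $c/\sqrt t\to-A_\infty\zeta$. As $\dot c\to-g_\infty$, this forces $g_\infty=0$, and so $\dot y\to0$.

Put $k(t)=\int_t^{t+1}g=c(t)-c(t+1)$. Integrating the equation for $A$ over $[t,t+1]$, and separately using the asymptotics of $c$, gives
\begin{equation}\label{e:window}
k(t)y(t)^\top\to-G_\infty,\qquad\frac1{\sqrt t}\int_0^tk\to A_\infty\zeta.
\end{equation}

Suppose $\zeta=0$ and some entry $(G_\infty)_{ij}$ is nonzero. By the first limit, $k_i$ eventually has a fixed sign and $\sqrt t\,|k_i(t)|\to\infty$. This contradicts the second limit. Thus $G_\infty=0$ and \eqref{e:kkt} holds.

Suppose $\zeta\ne0$. The first limit shows that $\sqrt t\,k(t)$ converges to some $k_\infty$ with $G_\infty=-k_\infty\zeta^\top$. The second gives $2k_\infty=A_\infty\zeta$, which is the third equation of \eqref{e:kkt}. Substituting in \eqref{e:zeta} yields $d\zeta^\top+\zeta d^\top=0$ for $d=(\tau A_\infty^\top A_\infty-I)\zeta$. Since $\zeta\neq0$, this implies $d=0$. \done

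\subsection{Proof of Theorem~\ref{t:fast}}
Normalize $L(z^*)=0$ and put $L^\circ=L(z^\circ)$. Along a trajectory write
\[
u=c+w^\top y,\qquad z=(w,u),\qquad f=L(z),\qquad\chi=\tau\|w\|^2-1,\qquad Q=R^2\|y\|^2-c^2.
\]
With $G=\nabla_wL(z)$, the flow is $\dot w=-G-gy$, $\dot c=-g$, $\dot y=\tau gw$. Differentiation gives
\begin{equation}\label{e:ids}
\dot u=\chi g+y^\top\dot w,\quad\ \dot f=\chi g^2-\|\dot w\|^2,\quad\ \dot Q=2gu,\quad\ \ddt\big(R^2\|y\|^2+\|w\|^2\big)=-2w^\top G.
\end{equation}
The last identity shows that $\|y\|^2=O(1+t)$ whenever $z$ is bounded.

If $\|w^*\|>R$, then $L^\circ>0$, $\|w^\circ\|=R$ and $\nabla L(z^\circ)=(-\rho w^\circ,0)$ with $\rho>0$. The point $z^\circ$ then minimizes the convex function $L+\frac\rho2(\|w\|^2-R^2)$, so
\begin{equation}\label{e:dual}
\chi\ge\frac{2\tau}\rho(L^\circ-f)\qquad\text{everywhere.}
\end{equation}

\begin{lemma}\label{l:fast}
Fix a closed ball containing $z^*$ and $z^\circ$, and let $\beta>0$ satisfy $\nabla^2L\succeq\beta I$ on it. Put $P=f+\dot f/\beta$. There is a constant $C$, depending only on $L$, $\tau$ and the ball, such that while $z$ is in the ball,
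\begin{align}
\ddt g^2&\le-\beta\|y\|^2g^2+C\qquad\text{if }\|y\|\ge1,\label{e:g}\\
\ddt\|\dot w\|^2&\le-\beta\|\dot w\|^2+Cg^2,\label{e:w}\\
\dot P&\ge\chi g^2-Cg^4.\label{e:P}
\end{align}
\end{lemma}
\textit{Proof.} The quantities $w,g,G,\chi$ and $H=\nabla^2L(z)$ are bounded on the ball. We have
\[
\dot g=H_{uu}\big(\chi g-G^\top y-g\|y\|^2\big)-H_{uw}(G+gy).
\]
For $\|y\|\ge1$ this gives $g\dot g\le-\beta g^2\|y\|^2+C|g|\|y\|$, and Young's inequality yields \eqref{e:g}.

Next, $\ddot w=-\dot G-\dot gy-\tau g^2w$ and $y^\top\dot w=\dot u-\chi g$. Therefore
\begin{equation}\label{e:acc}
\tfrac12\ddt\|\dot w\|^2=-\dot z^\top H\dot z+\chi g\dot g-\tau g^2w^\top\dot w.
\end{equation}
Since $|\dot g|\le C\|\dot z\|$, the right side is at most $-\beta\|\dot z\|^2+C|g|\|\dot z\|$. This gives \eqref{e:w}.

Finally, differentiate the formula for $\dot f$ and insert \eqref{e:acc}. The terms $\chi g\dot g$ cancel, leaving
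\[
\ddot f=2\dot z^\top H\dot z+4\tau g^2w^\top\dot w\ge\beta\|\dot w\|^2-Cg^4.
\]
Dividing by $\beta$ and adding $\dot f$ proves \eqref{e:P}. \done

\begin{lemma}\label{l:run}
Let $\|w^*\|\ne R$. If $z(t)$ is bounded, $\|y(t)\|\to\infty$ and $\int_0^\infty g^2=\infty$, then $z(t)\to z^\circ$.
\end{lemma}
\textit{Proof.} By \eqref{e:g} and \eqref{e:w}, $g\to0$ and $\dot w\to0$. Hence $P-f\to0$.

If $\|w^*\|>R$, then \eqref{e:dual} and \eqref{e:P} give $\dot P\ge\frac{2\tau}\rho g^2(L^\circ-P-o(1))$. Because $\int g^2=\infty$, it follows that $\liminf f\ge L^\circ>0$.

If $\|w^*\|<R$, then $z^\circ=z^*$ and $L^\circ=0$. On a small sublevel set of $L$ we have $\chi<0$, and so $\dot f\le0$. Thus either $f\to0$ and we are done, or $\liminf f>0$.

In all remaining cases, $\liminf f$ is positive and at least $L^\circ$. So $\|\nabla L(z)\|$ is eventually bounded away from zero, and the same holds for $|g|\|y\|=\|G+\dot w\|$. Therefore $g$ eventually has a fixed sign, and $|g|$ is at least a positive multiple of $t^{-1/2}$. Since $\dot c=-g$, we get $|c|\to\infty$ and eventually $-gc=|g||c|$. Moreover $|\dot Q|\le C|\dot c|$ and $c$ is eventually monotone, so $Q=O(|c|)$. Consequently,
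\[
R\|y\|-|c|=\frac{Q}{R\|y\|+|c|}=O(1).
\]
Using $G=-\dot w-gy$ and $\|w^\circ\|\le R$, we obtain for large $t$
\begin{align*}
\langle\nabla L(z),z^\circ-z\rangle&=\dot w^\top(w-w^\circ)+g\,(u^\circ-c-y^\top w^\circ)\\
&\ge\dot w^\top(w-w^\circ)+|g|\big(|c|-R\|y\|-|u^\circ|\big)=o(1).
\end{align*}
Strong convexity on the ball now gives $\frac\beta2\|z-z^\circ\|^2\le L^\circ-f+o(1)$. The right side has nonpositive upper limit. \done

For $y\neq0$ define $\hat w=-cy/\|y\|^2$. Then $y^\top(w-\hat w)=u$, and so
\begin{equation}\label{e:hat}
\langle\nabla L(z),z-(\hat w,0)\rangle=-\dot w^\top(w-\hat w).
\end{equation}

\noindent\textit{Proof of part (a).}
For a large number $N$, consider the open set of initial points with
\begin{equation}\label{e:open}
\|w\|<R,\qquad\|y\|>N,\qquad|c|<\tfrac12R\|y\|,\qquad0<g<1/N,\qquad\|G+gy\|<1/N.
\end{equation}
It is nonempty. Indeed, take $w=0$, take $c$ slightly above the minimizer of $L(0,\cdot)$, and set $y=-G/g$. At that minimizer $G\neq0$, because $w^*\neq0$, so $\|y\|$ can be made arbitrarily large.

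A convex function with a unique minimizer grows at least linearly, say $L(z)\ge a_1\|z\|-a_2$ with $a_1>0$. By convexity and \eqref{e:hat}, $L(z)\le L(\hat w,0)+\|\dot w\|\|w-\hat w\|$. So there is a constant $B_0\ge\max\{\|z^*\|,\|z^\circ\|\}$, depending only on $L$ and $R$, such that
\begin{equation}\label{e:trap}
y\ne0,\quad|c|\le2R\|y\|,\quad\|\dot w\|\le a_1/2\qquad\Longrightarrow\qquad\|z\|\le B_0.
\end{equation}

Put $B_1=B_0+1$ and start in \eqref{e:open}. Let $[0,t_1)$ be the maximal interval on which the solution exists and satisfies
\[
\|z\|<B_1,\qquad\|y\|>N/2,\qquad g>0.
\]
By \eqref{e:trap}, $t_1>0$. We show that, for large $N$, each condition holds with a margin on this interval. Constants below do not depend on $N$.

First, \eqref{e:g} and \eqref{e:w} give $|g|+\|\dot w\|\le C/N$, so $|P-f|\le C/N^2$. Initially $f\ge L^\circ$, because $\|w\|<R$. By \eqref{e:dual} and \eqref{e:P},
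\[
\dot P\ge\frac{2\tau}\rho g^2\big(L^\circ-P-C/N^2\big).
\]
Hence $f\ge L^\circ/2$ throughout. Convexity gives $f\le2B_1\|\nabla L(z)\|$, and therefore
\begin{equation}\label{e:push}
g\|y\|=\|G+\dot w\|\ge L^\circ/(8B_1).
\end{equation}

Second, $\dot Q\ge-2B_1g=2B_1\dot c$, so $Q\ge Q(0)-2B_1|c(0)|-2B_1|c|$. Rearranging, for large $N$,
\[
R^2\|y\|^2\ge(|c|-B_1)^2+R^2\|y(0)\|^2-(|c(0)|+B_1)^2\ge(|c|-B_1)^2+\tfrac12R^2N^2.
\]
Thus $\|y\|\ge N/\sqrt2$ and $|c|\le R\|y\|+B_1\le2R\|y\|$. By \eqref{e:trap}, $\|z\|\le B_0$.

If $t_1$ were finite, the solution would extend past it, since $w$, $\dot c$ and $\dot y$ are bounded. All three conditions would still be strict at $t_1$. Hence $t_1=\infty$.

By \eqref{e:push} and $\|y\|^2=O(1+t)$, we have $\int g^2=\infty$ and $c\to-\infty$. The latter forces $\|y\|\to\infty$, and Lemma~\ref{l:run} gives $z(t)\to z^\circ$.

On any trajectory with this limit, \eqref{e:kkt} reads $\rho w^\circ=\frac12(\zeta^\top w^\circ)\zeta$. So $\zeta$ is parallel to $w^\circ$ and $\|\zeta\|^2=2\rho$. Together with $c/\sqrt t\to-\zeta^\top w^\circ$, this gives the growth rates. \done

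\noindent\textit{Proof of part (b).}
The substitutions $c'=c-\E b$ and $y'=y+\E a$ are translations, so they preserve the flow. They reduce the problem to centered data, for which
\[
L(w,u)=\tfrac12(w-w^*)^\top\Sigma(w-w^*)+\tfrac12u^2,\qquad G=\Sigma(w-w^*),\qquad g=u,\qquad\dot Q=2u^2.
\]
Let $\beta_0$ be the least eigenvalue of $\Sigma$. By \eqref{e:ids},
\[
\ddt\big(R^2\|y\|^2+\|w\|^2\big)\le C-\beta_0\|w\|^2.
\]
Since $\dot c=-c-w^\top y$, every solution exists for all $t\ge0$. The same inequality shows that $\|y\|^2=O(1+t)$ and $\liminf\|w\|<\infty$. We distinguish two cases.

\medskip\noindent\emph{Case 1: $\int_0^\infty u^2<\infty$.}
We have $\dot f\le\tau\|w\|^2u^2\le C(1+f)u^2$, so $f$ and $z$ are bounded. Then $\chi u^2$ is integrable. Since $f\ge0$, the formula for $\dot f$ shows that $\int\|\dot w\|^2<\infty$ and that $f$ converges. From $\|G\|^2\le2\|\dot w\|^2+2u^2\|y\|^2$ and $f\le C(\|G\|^2+u^2)$ we get $\int_0^\infty f/(1+t)\,dt<\infty$. Thus $f\to0$ and $z\to z^*$.

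Suppose now that $\|w^*\|>R$. Then $\chi$ has a positive limit and $g\to0$, so $P$ is eventually nondecreasing by \eqref{e:P}. If $P$ were positive at such a late time, then $\dot f=\beta(P-f)$ would eventually exceed a positive constant, contradicting $f\to0$. Hence eventually $P\le0$, that is, $\dot f\le-\beta f$.

It follows that $u$ decays exponentially, so $\dot c$ and $\dot y$ are integrable. The pair $(x,y)$ converges, and its limit has $w=w^*$. By Theorem~\ref{t:limits}(a), Case 1 occurs only for a null set of initial points when $\|w^*\|>R$.

\medskip\noindent\emph{Case 2: $\int_0^\infty u^2=\infty$.}
Now $Q\to\infty$. Hence $\|y\|\to\infty$, and eventually $|c|\le R\|y\|$. For such times,
\[
\|\hat w\|\le R,\qquad\big\|\ddt\hat w\big\|\le\frac{|u|(1+R\tau\|w\|)}{\|y\|}.
\]
Put $d=w-\hat w$. Using $y^\top d=u$ and Young's inequality,
\[
\tfrac12\ddt\|d\|^2=-d^\top G-u^2-d^\top\ddt\hat w\le-\frac{\beta_0}2\|d\|^2+C+\frac{C(1+\|d\|)^4}{\|y\|^2}.
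\]
Choose $d_0>\liminf\|d\|$ with $\beta_0d_0^2/2>C+1$. At all large times the right side is negative when $\|d\|=d_0$. Since $\|d\|<d_0$ at arbitrarily large times, it eventually stays below $d_0$. So $w$, $G$ and $\chi$ are bounded.

The equation $\dot u=-(\|y\|^2-\chi)u-G^\top y$ then shows that $u\dot u<0$ whenever $|u|\ge1$ and $t$ is large. Hence $z$ is bounded, and Lemma~\ref{l:run} gives $z\to z^\circ$.

\medskip
The two cases prove both convergence statements, because $z^\circ=z^*$ when $\|w^*\|<R$. When $\|w^*\|>R$, the optimality conditions give $u^\circ=0$ and $w^\circ=(\Sigma+\rho I)^{-1}\Sigma w^*$. The norm of this vector decreases strictly from $\|w^*\|$ to $0$ as $\rho$ increases from $0$ to infinity, so $\rho=\delta^2$. Therefore $z^\circ$ is the unique minimizer of \eqref{e:risk}. \done

\end{document}
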